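# What a Fixed Number of Samples per Vertex Guarantees for the Minimum Weakly Connected Dominating Set in Stochastic Graphs

Claude

*Autonomous unpublished manuscript*

A weakly connected dominating set (WCDS) of a connected graph $G$ is a vertex set whose incident edges form a connected spanning subgraph. In the stochastic minimum WCDS problem, the vertex weights are random and can be learned only by sampling. We ask how close the expected weight of the output can come to the optimum if no vertex is sampled more than $m$ times. For independent exponential weights with unknown means, we answer in terms of $b(G)$, the largest size of a minimal vertex set that meets every WCDS. With one sample, the best ratio is exactly $b(G)$ on every connected graph, and it is attained in polynomial time. On every connected unit disk graph, $\Theta(\varepsilon^{-2}\log b(G))$ samples per vertex are necessary and sufficient for ratio $1+\varepsilon$, for $\varepsilon\le 1/14$. General graphs behave differently. As $m$ grows, the best ratio that can be guaranteed on all graphs with $b(G)\le b$ falls from $b$ only to $(0.2984\ldots+o(1))b$, where $o(1)\to0$ as $b\to\infty$. A voting algorithm attains this constant, whereas minimizing the sampled weight has unbounded ratio for every fixed $m\ge8$, even when $b(G)\le4$. The upper bounds for $m>1$ place no limit on computing time.

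*Keywords:* Weakly connected dominating set; stochastic graph; standard sampling method; unit disk graph; minimax ratio.

## 1. Introduction

Weakly connected dominating sets are used to cluster wireless ad hoc networks, which are commonly modeled by unit disk graphs. Dunbar et al. [2] showed that finding a smallest WCDS is NP-hard, and Chen and Liestman [3] gave approximation algorithms for the clustering application. Akbari Torkestani and Meybodi [1] introduced the stochastic problem, in which the weight distributions are unknown and a WCDS of least expected weight is sought. They compared learning automata with a standard sampling method (SSM) that estimates every vertex separately.

In the scalability experiment of Ref. [1], the weights are exponential. The SSM takes an average of between 383 and 474 samples per vertex while the graph grows from 20 to 150 vertices (Table 7 there). These sample sizes come from a confidence region for one fixed WCDS, which does not control a set chosen after the samples are seen. It is therefore natural to ask what a fixed number of samples per vertex guarantees, and which property of the graph decides the answer.

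The closest earlier result is due to Hoeksma, Speek and Uetz [4]. They take one exponential sample of each edge and return the minimum spanning tree of the samples. They prove that the ratio of this algorithm equals the size of the largest bond. They extend the upper bound to matroids and ask about other distributions. WCDSs do not in general form the spanning sets of a matroid, so their theorem does not apply here. Even-Dar et al. [5] studied the selection of a single item, and Chen et al. [6] the identification of an optimal set. Both aim to minimize the total number of samples, rather than the number taken from any one item.

To our knowledge, the question has not been studied for WCDSs. For independent exponential weights we prove the following.

1. With one sample per vertex, the best ratio of any algorithm on $G$ is exactly $b(G)$ (Theorem 1). The proof works for every upward-closed family of sets. The upper bound also holds for all positive weights that are "new better than used in expectation". Thus the guarantee of Ref. [4] extends, with a different algorithm, beyond matroids and beyond exponential weights.
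2. On each unit disk graph, the number of samples per vertex needed for ratio $1+\varepsilon$ is $\Theta(\varepsilon^{-2}\log b(G))$ for small $\varepsilon$, with absolute constants (Theorem 2).
3. On general graphs with $b(G)\le b$, no fixed number of samples improves the worst-case ratio by a factor of more than $3.35\ldots+o(1)$, as $b\to\infty$. With unlimited computing time, this factor is approached as $m$ grows (Theorem 3).
4. For each fixed $m\ge8$, returning the best set for the sample means has unbounded ratio on a class of graphs where one sample already gives ratio 4 (Theorem 4).

Several ingredients come from elsewhere. Algorithm 1 is the primal–dual method of Bar-Yehuda and Even [7], run on samples. For exponential weights it simulates the randomized rule of Pitt [8]. The vote in Algorithm 3 is a near-unanimity operation [9], and voting across batches of data appears in stability selection [10]. The cut count in Lemma 5 follows the count of weak edges by Benczúr and Karger [11]. Our hard graphs adapt the biased long code used by Dinur et al. [12] for hypergraph vertex cover.

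Section 2 gives definitions and basic estimates, and Sec. 3 describes the algorithms. The theorems are proved in Sec. 4 and illustrated in Sec. 5. Section 6 concludes. Appendix A proves an auxiliary estimate on set families.

## 2. Preliminaries and Definitions

### 2.1. Weakly connected dominating sets and blockers

Throughout, $G=(V,E)$ is connected, with $n\ge2$ vertices and maximum degree $\Delta$. The closed neighborhood of $v$ is $N[v]$. In a *unit disk graph* (UDG), the vertices are points of the plane, adjacent when their distance is at most 1.

For $S\subseteq V$, let $G_S$ be the spanning subgraph formed by the edges with an end in $S$. Let $\kappa(S)$ be its number of components. Then $S$ is a WCDS if and only if $\kappa(S)=1$. Supersets of a WCDS are WCDSs, and removing one vertex from $S$ increases $\kappa(S)$ by at most $\Delta$.

A *blocker* is a set $B$ such that $V\setminus B$ is not a WCDS. Equivalently, $B$ meets every WCDS. A set is a WCDS if and only if it meets every inclusion-minimal blocker. Define
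$$b(G)=\max\{|B|:B\text{ is a minimal blocker}\}.$$
Every blocker has at least two vertices, because $V\setminus\{v\}$ is always a WCDS. For $\emptyset\ne U\subsetneq V$, let $\partial U$ consist of both ends of all edges between $U$ and $V\setminus U$.

**Lemma 1.** *Every minimal blocker $B$ equals $\partial U$ for some $U$. If $S\cap B=\emptyset$ and $u\in B$, then $\kappa(S\cup\{u\})<\kappa(S)$.*

**Proof.** Let $U$ be a component of $G_{V\setminus B}$. Then $\partial U\subseteq B$ and $\partial U$ is a blocker, so $\partial U=B$. No edge of $G_S$ leaves $U$, and adding $u$ creates such an edge. ∎

### 2.2. Stochastic graphs

Each vertex $v$ has a random weight with unknown mean $\mu_v>0$. All samples are independent, and the weights are exponential unless stated otherwise. For a weight vector $x$, put $x(S)=\sum_{v\in S}x_v$, and let $\mathrm{OPT}(x)$ be the least weight of a WCDS. If $X$ is a vector of sample means, evaluating $X$ on a $\mu$-optimal set gives
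$$\mathbb E\,\mathrm{OPT}(X)\le \mathrm{OPT}(\mu).\tag{1}$$

An *$m$-sample algorithm* knows $G$, samples each vertex at most $m$ times, and returns a WCDS $S$. It may be adaptive and randomized, and its computing time is unrestricted. Its *ratio* on $G$ is
$$\sup_\mu\ \mathbb E\,\mu(S)/\mathrm{OPT}(\mu).$$
Let $\rho_m(G)$ be the infimum of this ratio over all $m$-sample algorithms. In lower bounds we may hand the algorithm all $m$ samples of every vertex in advance.

### 2.3. Exponential samples

**Lemma 2.** *Let $\xi$ be the average of $k$ independent exponential variables of mean 1, and let $a$ be an integer with $1\le a<k$. For every event $A$ of probability $p$,*
$$\mathbb E[\xi\mathbf 1_A]\ge(1-a/k)\,p^{1+1/a}.$$

**Proof.** The gamma density gives
$$\mathbb E\,\xi^{-a}=\frac{k^a}{(k-1)\cdots(k-a)}\le(1-a/k)^{-a}.$$
By Hölder's inequality, $p\le(\mathbb E[\xi\mathbf 1_A])^{a/(a+1)}(\mathbb E\,\xi^{-a})^{1/(a+1)}$. Rearranging gives the claim. ∎

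**Lemma 3.** *Fix $N\ge2$ vertices and $0<\eta<1$. Under hypothesis $i$, the $i$th of these vertices has mean $\eta$ and the others have mean 1. The means of the remaining vertices do not depend on $i$. Suppose $i$ is uniform, and let $s$ be the probability that a procedure names $i$ correctly from $m$ samples of every vertex. Then*
$$s\le\big(N\,(\eta(2-\eta))^m\big)^{-1/2}.\tag{2}$$
*If $m=1$, then also $s\le1/(1+(N-1)\eta)$.*

**Proof.** Let $P_0$ be the law under which all $N$ means are 1. The likelihood ratio of hypothesis $i$ to $P_0$ is $\Lambda_i=\prod_x\eta^{-1}e^{-(1/\eta-1)x}$, where $x$ runs over the samples of vertex $i$. Integration gives $\mathbb E_0\Lambda_i^2=(\eta(2-\eta))^{-m}$.

Let $A_i$ be the event that $i$ is named. Then $s=N^{-1}\sum_i\mathbb E_0[\Lambda_i\mathbf 1_{A_i}]$. These events are disjoint, so $\sum_i\sqrt{P_0(A_i)}\le\sqrt N$. The Cauchy–Schwarz inequality now gives (2).

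For $m=1$, the expression for $s$ is largest when the procedure names the vertex with the smallest sample. That choice is correct with probability $\eta^{-1}/(\eta^{-1}+N-1)$. ∎

## 3. The Proposed Algorithms

The first algorithm treats each sample as a budget. It charges the vertices of an unmet blocker equally until one budget is exhausted.

**Algorithm 1 (one sample).**

- **Step 1. Sampling.** Draw one sample $X_v$ of each vertex. Set $S=\emptyset$ and all loads $\ell_v=0$.
- **Step 2. Choosing a blocker.** Start with $B=V\setminus S$. Scan its vertices in a fixed order, deleting each one whose deletion leaves a blocker. The resulting blocker $B$ is minimal.
- **Step 3. Updating the loads.** Let $\delta=\min_{v\in B}(X_v-\ell_v)$. Add $\delta$ to $\ell_v$ for every $v\in B$. Add to $S$ all $v\in B$ with $\ell_v=X_v$.
- **Step 4. Stopping condition.** Return $S$ if it is a WCDS. Otherwise go to Step 2.

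There are at most $n$ iterations, each using $O(n)$ connectivity tests. The second algorithm is the SSM with equal sample sizes, followed by exact optimization.

**Algorithm 2 (sample means).** Let $X_v$ be the average of $m$ samples of $v$. Return a WCDS minimizing $X(S)$.

Algorithm 2 can be misled when there are many expensive vertices, because one of them may look cheap by chance. The same vertex is much less likely to be selected in two independent batches. The third algorithm uses this fact.

**Algorithm 3 (voting).** Let $b\ge b(G)$ and $m=(b+1)k$. Run Algorithm 2 on $b+1$ independent batches of $k$ samples per vertex. Return the vertices that belong to at least two of the resulting sets.

The output is a WCDS. Indeed, a minimal blocker has at most $b$ vertices and meets all $b+1$ sets, so one of its vertices receives two votes.

## 4. Performance Results

### 4.1. One sample per vertex

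A positive random variable $X$ with finite mean $\mu$ is *new better than used in expectation* (NBUE) if $\mathbb E(X-t)_+\le\mu\Pr(X>t)$ for all $t\ge0$. Equivalently,
$$\mu\Pr(X\le t)\le\mathbb E\min(X,t).\tag{3}$$
Exponential, uniform and constant weights are examples.

**Theorem 1.** *For every connected graph $G$, we have $\rho_1(G)=b(G)$. Moreover, for independent NBUE weights, Algorithm 1 satisfies*
$$\mathbb E\,\mu(S)\le b(G)\,\mathbb E\,\mathrm{OPT}(X)\le b(G)\,\mathrm{OPT}(\mu).$$

The upper bound compares the expected cost of each vertex with its load. The lower bound hides one cheap vertex in a largest minimal blocker, as in the following lemma.

**Lemma 4.** *If $s$ bounds the success probability of every procedure in Lemma 3 with $N=b(G)$, then*
$$\rho_m(G)\ge\frac{1-(1-\eta)s}{\eta}.$$

**Proof.** Place the hypotheses of Lemma 3 on a minimal blocker $B$ of size $b(G)$, and give all other vertices mean $\zeta$. By minimality, $(V\setminus B)\cup\{i\}$ is a WCDS, so the optimum is at most $\eta+n\zeta$.

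The output $S$ meets $B$. It costs at least $\eta$, and it costs at least 1 unless $S\cap B=\{i\}$. For uniform $i$, the latter event has probability at most $s$. Some hypothesis therefore gives expected cost at least $1-(1-\eta)s$. Let $\zeta\to0$. ∎

**Proof of Theorem 1.** Write $b=b(G)$. Lemmas 3 and 4 give $\rho_1(G)\ge b/(1+(b-1)\eta)$. Letting $\eta\to0$ proves the lower bound.

Let $B_j$ and $\delta_j$ be the blocker and the increment in iteration $j$ of Algorithm 1, and let $\ell_v$ be the final loads. Every WCDS $D$ meets every $B_j$, so $\sum_j\delta_j\le\ell(D)\le X(D)$. Hence
$$\sum_v\ell_v=\sum_j|B_j|\,\delta_j\le b\,\mathrm{OPT}(X).\tag{4}$$

Fix $v$ and consider a reference run in which $X_v$ is replaced by $\infty$. Let $T_v$ be the final load of $v$ in that run. It depends only on the other samples.

The blocker in Step 2 depends only on $S$. So the real run agrees with the reference run as long as the reference load of $v$ stays below $X_v$. If that load reaches or passes $X_v$ in some iteration, then in the first such iteration the real run selects $v$, with load $X_v$. The load of a selected vertex never changes. Thus
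$$v\in S\iff X_v\le T_v,\qquad \ell_v=\min(X_v,T_v).$$
Conditioning on $T_v$ and applying (3) gives $\mu_v\Pr(v\in S)\le\mathbb E\,\ell_v$. Sum over $v$ and use (4) and (1). ∎

The proof applies to any upward-closed family of feasible sets, with $T_v=\infty$ allowed when $\{v\}$ is a blocker. For the spanning sets of a matroid, the minimal blockers are the cocircuits, which gives the parameter of Ref. [4].

### 4.2. Unit disk graphs

**Theorem 2.** *Let $G$ be connected, with exponential weights, and let $b=b(G)$.*

*(i) For integers $1\le a<m$, the ratio of Algorithm 2 is at most $\frac{m}{m-a}(b\Delta^2)^{1/a}$.*

*(ii) If $G$ is a UDG, then $\frac18b^{1/m}\le\rho_m(G)\le2b^{72/m}$ for every $m\ge1$.*

*(iii) If $G$ is a UDG and $0<\varepsilon\le1/14$, the least $m$ with $\rho_m(G)\le1+\varepsilon$ is $\Theta(\varepsilon^{-2}\ln b)$, with absolute implied constants.*

We first bound the total sensitivity of the optimum to the individual weights (Lemma 5). We then show that $b$ controls the degree of a UDG (Lemma 6). The theorem follows by interpolating between two moments of the selection probabilities.

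Write $x^{v\to t}$ for the vector obtained from $x$ by setting $x_v=t$.

**Lemma 5.** *For every positive weight vector $x$,*
$$\sum_v\big(\mathrm{OPT}(x)-\mathrm{OPT}(x^{v\to0})\big)\le b\Delta^2\,\mathrm{OPT}(x).$$

**Proof.** Let $t_v$ be the maximum of $\min_{u\in B}x_u$ over the minimal blockers $B$ containing $v$, with an empty maximum taken as 0.

Take an optimal set $D$ for $x^{v\to0}$ and remove $v$ from it. The remaining set has $\kappa\le1+\Delta$. While the current set misses a minimal blocker, add a lightest vertex of that blocker. Such a blocker contains $v$, since it meets $D$. So each addition costs at most $t_v$. By Lemma 1 there are at most $\Delta$ additions. Therefore
$$\mathrm{OPT}(x)-\mathrm{OPT}(x^{v\to0})\le\Delta t_v.\tag{5}$$

For $t\ge0$ let $V_t=\{u:x_u\le t\}$. The set $\{v:t_v>t\}$ is the union of the minimal blockers disjoint from $V_t$. Write these as $\partial U_1,\partial U_2,\ldots$. Each $U_j$ is a union of components of $G_{V_t}$.

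Start with the partition $\{V\}$ and process the sets $U_j$ in order. If $U_j$ splits a current part, keep it and refine the partition by it. At most $\kappa(V_t)-1$ sets are kept. A set that is not kept is a union of current parts, so each edge crossing it also crosses a kept set. The kept blockers therefore have the same union as all of them, and
$$|\{v:t_v>t\}|\le b\,(\kappa(V_t)-1).$$

Let $D^*$ be optimal for $x$. Then $\kappa(V_t)\le\kappa(D^*\cap V_t)\le1+\Delta|D^*\setminus V_t|$. Integrating over $t$ gives
$$\sum_vt_v\le b\Delta\int_0^\infty|D^*\setminus V_t|\,dt=b\Delta\,\mathrm{OPT}(x).$$
Together with (5), this proves the lemma. ∎

**Lemma 6.** *Every connected UDG satisfies $\Delta\le600b^2$.*

**Proof.** Tile the plane by half-open squares of side $2/3$, called cells. The vertices in a cell form a clique, and their neighbors lie in the $5\times5$ block centered at that cell. Call a cell *large* if it has more than $b$ vertices. A clique with vertices both inside and outside $U$ is contained in $\partial U$. Hence no $U$ with $|\partial U|\le b$ splits a large cell.

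Divide the vertices into classes. Each large cell is one class, and every other vertex is a class by itself. Each cell contains at most $b$ classes.

Let $Q$ be a large cell and let $v\in Q$. Since $N[v]$ is a blocker, it contains a minimal blocker $\partial U$. We may assume $v\in U$, so $Q\subseteq U$. Choose $u\in\partial U\setminus U$. It is a neighbor of $v$, and its class $C$ is disjoint from $U$. Assign $v$ to $C$.

Every vertex of $Q$ with a neighbor in $C$ lies in $\partial U$. So at most $b$ vertices of $Q$ are assigned to any one class. The 24 surrounding cells contain at most $24b$ classes, and thus $|Q|\le24b^2$. Cells that are not large satisfy this bound too, so $\Delta\le25\cdot24b^2$. ∎

**Proof of Theorem 2.** (i) Put $\beta=1-a/m$ and
$$T_v=\mathrm{OPT}(X^{v\to\infty})-\mathrm{OPT}(X^{v\to0}).$$
This quantity is independent of $X_v$. The best WCDS containing $v$ costs $X_v+\mathrm{OPT}(X^{v\to0})$, and the best one avoiding $v$ costs $\mathrm{OPT}(X^{v\to\infty})$. Hence, almost surely,
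$$v\in S\iff X_v\le T_v,\qquad \mathrm{OPT}(X)-\mathrm{OPT}(X^{v\to0})=\min(X_v,T_v).$$

Let $P_v=\Pr(X_v\le T_v\mid T_v)$. Lemma 2 gives
$$\mathbb E[X_v\mathbf 1_{v\in S}\mid T_v]\ge\beta\mu_vP_v^{1+1/a}.$$
For every $t>0$ we have $\mathbb E\min(X_v,t)\ge\mathbb E[X_v\mid X_v\le t]$. It follows that
$$\mathbb E[\min(X_v,T_v)\mid T_v]\ge\beta\mu_vP_v^{1/a},$$
and this also holds when $T_v=0$. Summing both inequalities over $v$, and using (1) and Lemma 5, we obtain
$$\beta\sum_v\mu_v\,\mathbb EP_v^{1+1/a}\le\mathrm{OPT}(\mu),\qquad
\beta\sum_v\mu_v\,\mathbb EP_v^{1/a}\le b\Delta^2\,\mathrm{OPT}(\mu).$$
Since $P=(P^{1+1/a})^{1-1/a}(P^{1/a})^{1/a}$, Hölder's inequality yields
$$\mathbb E\,\mu(S)=\sum_v\mu_v\,\mathbb EP_v\le\beta^{-1}(b\Delta^2)^{1/a}\,\mathrm{OPT}(\mu).$$

(ii) Lemma 6 and $b\ge2$ give $b\Delta^2\le360000\,b^5\le b^{24}$. For $m\ge2$, apply (i) with $a=\lfloor m/2\rfloor\ge m/3$. For $m=1$, apply Theorem 1.

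The lower bound is trivial if $b\le4$. Otherwise take $\eta=(4/b)^{1/m}$. Then (2) gives $s\le1/2$, and Lemma 4 gives $\rho_m(G)\ge1/(2\eta)\ge b^{1/m}/8$.

(iii) Take $a=\lceil96\varepsilon^{-1}\ln b\rceil$ and $m=\lceil4a/\varepsilon\rceil$. By (i), the ratio is at most $e^{\varepsilon/4}/(1-\varepsilon/4)\le1+\varepsilon$.

Conversely, suppose $m\le(\ln b)/(196\varepsilon^2)$, and take $\eta=1-7\varepsilon$. Then $\eta(2-\eta)=1-49\varepsilon^2\ge e^{-98\varepsilon^2}$. By (2), $s\le b^{-1/4}<6/7$. Lemma 4 gives
$$\rho_m(G)\ge1+(1-\eta)(1-s)/\eta>1+\varepsilon.\qquad∎$$

### 4.3. General graphs

For $b\ge2$ define
$$R(b,m)=\sup\{\rho_m(G):b(G)\le b\},\qquad R(b,\infty)=\inf_mR(b,m).$$
The complete graph $K_b$ has $b(K_b)=b$, so $R(b,1)=b$ by Theorem 1. Put
$$h_b(p)=\Pr(\mathrm{Bin}(b+1,p)\ge2),\qquad L_b=\max_{0<p\le1}\frac{h_b(p)}p,$$
$$\gamma=\max_{c>0}\frac{1-(1+c)e^{-c}}{c}=0.2984\ldots.$$
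The derivative of the last quotient has the sign of $1+c+c^2-e^c$. This expression changes sign once on $(0,\infty)$, at $c^*=1.793\ldots$. We will use the fact that $c^*>e-1$.

**Theorem 3.** *For exponential weights, $R(b,\infty)\le L_b$ for every $b\ge2$, and*
$$\lim_{b\to\infty}\frac{R(b,\infty)}b=\lim_{b\to\infty}\frac{L_b}b=\gamma.$$
*Moreover, $R(4,m)\ge11/8$ for every $m$.*

The upper bound comes from voting (Lemma 7). For the lower bound, we encode hypergraphs as WCDS instances (Lemma 8). We then build an instance in which every light WCDS contains one hidden vertex (Lemma 9).

**Lemma 7.** *For integers $1\le a<k$, the ratio of Algorithm 3 is at most $L_b\,b^{2/a}/(1-a/k)$.*

**Proof.** Let $p_v$ be the probability that one batch selects $v$. Lemma 2 and (1) give
$$(1-a/k)\sum_v\mu_vp_v^{1+1/a}\le\mathrm{OPT}(\mu).$$
The batches are independent, so the output has expected weight $\sum_v\mu_vh_b(p_v)$. We have $h_b(p)\le L_bp$ and $h_b(p)\le\binom{b+1}2p^2\le b^2p^2$. Since $L_b\ge1$,
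$$h_b(p)\le(L_bp)^{1-1/a}(b^2p^2)^{1/a}\le L_b\,b^{2/a}p^{1+1/a}.$$
Multiply by $\mu_v$ at $p=p_v$ and sum over $v$. ∎

Let $H$ be a hypergraph with nonempty edges and a connected incidence graph. Form $G(H)$ by making the vertices of $H$ a clique and adding, for each edge $f$ of $H$, a vertex $z_f$ adjacent exactly to the members of $f$.

**Lemma 8.** *A set is a WCDS of $G(H)$ if and only if it meets $f\cup\{z_f\}$ for every edge $f$. In particular, if all edges have size at most $r$, then $b(G(H))\le r+1$.*

**Proof.** The condition is necessary because each $z_f$ must be dominated. Suppose $S$ satisfies it. If $S$ contains a clique vertex, the clique lies in one component of $G_S$, and every $z_f$ is joined to it. Otherwise $S$ consists of all the vertices $z_f$, and $G_S$ is the incidence graph of $H$.

It follows that every blocker contains one of the blockers $f\cup\{z_f\}$, which proves the last claim. ∎

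For $A\subseteq[N]=\{1,\ldots,N\}$, let $\pi_q(A)=q^{|A|}(1-q)^{N-|A|}$. This defines a probability measure on the subsets of $[N]$. Call a family of such subsets *$r$-noncovering* if it contains every singleton and no $r$ or fewer of its members have union $[N]$.

**Lemma 9.** *Let $r\ge2$ and $0<q,\tau<1$. Suppose that, for all large $N$, every $r$-noncovering family $\mathcal F$ has $\pi_q(\mathcal F)\le1-\tau$. Then $R(r+1,m)\ge\tau/q$ for every $m$.*

**Proof.** Let the vertices of $H$ be all subsets of $[N]$. Its edges are the families of at most $r$ subsets with union $[N]$. Every subset lies in an edge together with $[N]$, so the incidence graph is connected. Put $G_{r,N}=G(H)$. By Lemma 8, $b(G_{r,N})\le r+1$.

Under hypothesis $i\in[N]$, assign the following means:

- $\eta$ to the singleton $\{i\}$;
- 1 to every other singleton and to every $z_f$;
- $\pi_q(A)$ to every subset $A$ that is not a singleton.

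The set $D_i=\{A:i\in A\}$ meets every edge of $H$, and its only singleton is $\{i\}$. So the optimum is at most $q+\eta$.

Suppose a WCDS $S$ contains no singleton and no $z_f$. By Lemma 8, the subsets outside $S$ form an $r$-noncovering family, so
$$\mu(S)=\pi_q(S)\ge\tau.\tag{6}$$
A WCDS of weight below $\tau$ contains no vertex of mean 1. By (6) it must contain $\{i\}$, which is then its only singleton. Such an output identifies $i$. Applying (2) to the $N$ singletons gives
$$\rho_m(G_{r,N})\ge\frac{\tau}{q+\eta}\Big(1-\big(N(\eta(2-\eta))^m\big)^{-1/2}\Big).$$
Let $N\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 3.** In Lemma 7, let $k\to\infty$ and then $a\to\infty$. This gives $R(b,\infty)\le L_b$.

With $p=c/b$, we have $h_b(p)/(bp)=h_b(c/b)/c$. This quotient is at most $\min(c,1/c)$. It converges to $(1-(1+c)e^{-c})/c$ uniformly on compact subsets of $(0,\infty)$. Hence $L_b/b\to\gamma$.

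For the lower bound, fix a small $\varepsilon>0$, and take $r=b-1$ and $q=c^*/r$. Since $1+c^*>e$, Lemma 10 of Appendix A shows that for large $r$ the hypothesis of Lemma 9 holds with
$$\tau=1-(1+c^*)e^{-c^*}-\varepsilon.$$
Therefore $R(b,\infty)\ge(\gamma-\varepsilon/c^*)(b-1)$, which proves the limit.

Finally, Brace and Daykin [13] proved the following for $N\ge r+1$ (see also Ref. [14, Theorem 1]). If a family of subsets has union $[N]$, but no $r$ of its members do, then it has at most $(r+2)2^{N-r-1}$ members. For $r=3$ and $q=1/2$ we may therefore take $\tau=11/16$. Lemma 9 gives $R(4,m)\ge11/8$. ∎

The same graphs show that the degree cannot be removed from Theorem 2(i).

**Theorem 4.** *For every fixed $m\ge8$, the ratio of Algorithm 2 with exponential weights is unbounded over the graphs with $b(G)\le4$.*

**Proof.** Fix $M>1$. In $G_{3,N}$, give mean $M$ to all singletons and all $z_f$, and mean $2^{-N}$ to the other vertices. For $N\ge4$, these other vertices form a WCDS, so the optimum is at most 1. All limits below are in probability as $N\to\infty$.

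Let $\{j\}$ be the singleton with the smallest sample mean. Its sample mean tends to 0, and $j$ is independent of the samples of the non-singletons. By the law of large numbers, $X(D_j)\to1/2$.

Write $X_A=2^{-N}\xi_A$ for each non-singleton subset $A$. As in (6), the Brace–Daykin theorem shows that every WCDS $S$ avoiding the vertices of mean $M$ has $\mu(S)\ge11/16$. All such sets therefore satisfy
$$X(S)\ge\frac{11}{16}-2^{-N}\sum_A(1-\xi_A)_+.$$
The subtracted term tends to
$$\mathbb E(1-\xi)_+=\tfrac12\,\mathbb E|1-\xi|\le\frac1{2\sqrt m}<\frac3{16}.$$
With probability tending to 1, all these sets thus have larger sampled weight than $D_j$. In that event Algorithm 2 selects a vertex of mean $M$. Its ratio is at least $(1-o(1))M$, and $M$ was arbitrary. ∎

## 5. Examples

*The sample graph of Ref. [1].* The graph in Fig. 7 there has minimal WCDSs $\{v_1\}$, $\{v_2,v_4\}$ and $\{v_3,v_4\}$. Its minimal blockers are $\{v_1,v_4\}$ and $\{v_1,v_2,v_3\}$. The best one-sample ratio is therefore exactly 3.

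*Trees.* The minimal blockers of a tree are the pairs of adjacent vertices. One sample gives ratio exactly 2, whatever the size and the degrees.

*The cost of weak connectivity.* The $4\times k$ grid is a UDG with $\Delta\le4$. If $S$ consists of its two outer rows, then $G_S$ has two components, and any further vertex joins them. The two inner rows thus form a minimal blocker, and $b(G)\ge n/2$. One sample cannot give a ratio below $n/2$, and ratio $1+\varepsilon$ needs $\Theta(\varepsilon^{-2}\log n)$ samples per vertex for small $\varepsilon$. For ordinary domination on the same grid, minimal blockers are closed neighborhoods, so one sample gives ratio at most 5.

*Polynomial time.* Dinur et al. [12] proved that, for fixed $r\ge3$ and $\varepsilon>0$, vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within $r-1-\varepsilon$. Apply Lemma 8 to each component, with unit weights, and note that a selected $z_f$ can be replaced by a member of $f$. For fixed $b\ge4$, ratio $b-2-\varepsilon$ on graphs with $b(G)\le b$ is then NP-hard even when the means are known. Algorithm 1 achieves ratio $b$ from a single sample.

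## 6. Conclusion

For independent exponential weights, the largest minimal blocker determines the best one-sample ratio for the stochastic minimum WCDS problem. On unit disk graphs it also determines, up to absolute constants, how many samples per vertex give a near-optimal set. On general graphs, a fixed number of samples improves the worst-case ratio asymptotically by at most $1/\gamma=3.35\ldots$, and voting attains this factor in the limit.

We have not determined $R(b,m)$ exactly for fixed $b$ and $m\ge2$. The graphs in Lemma 9 have size doubly exponential in $m$, and we do not know how small such graphs can be.

## Appendix A: An Estimate for Noncovering Families

The complements of the members of an $r$-noncovering family form a non-trivial $r$-wise intersecting family. Tokushige [14] studies the biased measure of such families. We need only an asymptotic estimate, which we derive from the shifting technique [15] and the following inequality of Dance [16, Theorem 1]. If $Y$ is a finite sum of independent $[0,1]$-valued variables and $\mathbb EY=\lambda$, then
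$$\Pr(Y\le1)\le\Psi(\lambda):=\max\{1+\lambda,e\}\,e^{-\lambda}.\tag{A.1}$$

**Lemma 10.** *Fix $c\ge1$ and $\varepsilon>0$. There is $r_0$ such that, for all $r\ge r_0$ and all $N$, every $r$-noncovering family $\mathcal F$ on $[N]$ satisfies $\pi_{c/r}(\mathcal F)\le\Psi(c)+\varepsilon$.*

**Proof.** Put $q=c/r$ and suppose $\pi_q(\mathcal F)>\Psi(c)+\varepsilon$. Choose $0<c_1<c_2<c$ with $\Psi(c_1)\le\Psi(c)+\varepsilon/2$. Set
$$C=\frac{2}{\varepsilon(1/c_1-1/c_2)},\qquad\delta=\frac{1-c_2/c}{3}.$$
These constants do not depend on $r$ or $N$. We will find at most $r$ members that cover $[N]$.

**Step 1. Shifting.** For $i<j$, replace each member $A$ with $i\in A$ and $j\notin A$ by $A-i+j$, unless that set is already a member. This preserves the measure and the singletons.

It also preserves the noncovering property. Suppose at most $r$ members of the new family cover $[N]$. Their originals do not cover, so their union is $[N]\setminus\{j\}$. Some set $A$ in the new cover contains $i$. It was left in place although it omits $j$, so $A-i+j$ belongs to the old family. Another set in the new cover contains $j$, so its original contains $i$. Replacing $A$ by $A-i+j$ among the originals gives a cover from the old family, a contradiction.

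Each change increases the sum of all elements of all members, so repeated shifting terminates. Then add all subsets of members. We may thus assume that $\mathcal F$ is closed under deleting an element, and under replacing an element by a larger one not already in the set.

We claim that if $A_1,\ldots,A_k\in\mathcal F$ and an integer $d\ge0$ satisfy
$$\sum_l|A_l\cap[t]|\ge t-d\quad\text{for all }t\in[N],\tag{A.2}$$
then $k+d$ members cover $[N]$. Append $d$ copies of $\{1\}$, and list the elements of all the sets, with multiplicity, as $x_1\le x_2\le\cdots$. By (A.2), $x_t\le t$ for $t\le N$. Delete the entries after the $N$th. For $t=N,N-1,\ldots,1$, replace $x_t$ by $t$ in its set. Every set stays in $\mathcal F$, and the resulting sets cover $[N]$.

**Step 2. A fractional cover of bounded density.** Let $A$ have law $\pi_q$. For $w\in[0,1]^N$, put $\lambda=q\sum_iw_i=\mathbb E\,w(A)$. We claim that
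$$\lambda-C\,\mathbb E\big[(w(A)-1)_+\mathbf 1_{A\in\mathcal F}\big]\le c_2.\tag{A.3}$$
This is clear if $\lambda\le c_2$. Otherwise put $\theta=\lambda/c_1>1$. Applying (A.1) to $w(A)/\theta$ gives $\Pr(w(A)\le\theta)\le\Psi(c_1)$. Hence $\Pr(A\in\mathcal F,\ w(A)>\theta)\ge\varepsilon/2$. The expectation in (A.3) is then at least $(\theta-1)\varepsilon/2\ge\lambda/C$, which proves the claim.

Let $\varphi$ range over the functions from subsets of $[N]$ to $[0,C]$ that vanish outside $\mathcal F$. The left side of (A.3) is the minimum over $\varphi$ of
$$\mathbb E\,\varphi(A)+\sum_iw_i\big(q-\mathbb E[\varphi(A)\mathbf 1_{i\in A}]\big).$$
This expression is affine in each of $\varphi$ and $w$. By the minimax theorem, a single $\varphi$ makes it at most $c_2$ for all $w$. For this $\varphi$, put
$$\alpha=\frac{\mathbb E\,\varphi(A)}q,\qquad Z=\sum_i\Big(1-\frac{\mathbb E[\varphi(A)\mathbf 1_{i\in A}]}q\Big)_+.$$
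Maximizing over $w$ shows that $\alpha+Z\le c_2/q=(1-3\delta)r$.

**Step 3. Rounding.** Independently for each $A\in\mathcal F$, take a Poisson number of copies of $A$, with mean $(1+\delta)\varphi(A)\pi_q(A)/q$. Call the resulting sets $A_1,\ldots,A_k$. Then $k$ is Poisson with mean $(1+\delta)\alpha\le r$. Put
$$Y_t=\sum_l|A_l\cap[t]|,\qquad W_t=Y_t-qtk.$$
By the definition of $Z$, we have $\mathbb EY_t\ge(1+\delta)(t-Z)$. Also,
$$\operatorname{Var}W_t=\frac{1+\delta}q\,\mathbb E\big[\varphi(A)(|A\cap[t]|-qt)^2\big]\le2Ct.$$
Chebyshev's inequality gives
$$\Pr\Big(|k-\mathbb Ek|>\frac{\delta}{4q}\Big)\le\frac{16c^2}{\delta^2r},\qquad
\Pr\Big(|W_t-\mathbb EW_t|>\frac{\delta t}4\Big)\le\frac{32C}{\delta^2t}.$$
The sum of the second bound over the perfect squares $t\in[\delta r/2,N]$ is $O(r^{-1/2})$, uniformly in $N$. For large $r$, there is therefore an outcome in which neither the first deviation nor any of these occurs. For that outcome and those squares,
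$$Y_t\ge(1+\delta/2)t-(1+\delta)Z.$$

Now let $\delta r\le t\le N$, and put $t'=\lfloor\sqrt t\rfloor^2\ge t-2\sqrt t$. For large $r$, we have $t'\ge\delta r/2$ and $(1+\delta/2)t'\ge t$. Hence $Y_t\ge Y_{t'}\ge t-(1+\delta)Z$. For $t<\delta r$, trivially $Y_t\ge t-\delta r$.

Thus (A.2) holds with $d=\lceil(1+\delta)Z+\delta r\rceil$. Since $1/q\le r$, for large $r$ we get
$$k+d\le(1+\delta)(1-3\delta)r+\tfrac54\delta r+1\le r.$$
By Step 1, at most $r$ members cover $[N]$, a contradiction. ∎
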